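# Gradient Correction Destabilizes Bellman Error Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Centering and gradient correction each make off-policy temporal difference (TD) learning more stable. This paper asks whether they help each other when combined in the centered TDC (CTDC) algorithm. We characterize exactly the target chains and sampling distributions on which CTDC is stable for all linear features. In this sense CTDC is less stable than centered TD, than TDC, and even than plain TD. The loss against plain TD is strict for every irreducible chain outside one explicit family. We also find the exact distribution mismatch that CTDC tolerates in the worst case. The convergence theorem originally claimed for CTDC fails on the two-state problem used to test it. We prove that it holds on-policy, and that one more scalar restores it off-policy.

## 1. Introduction

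Reinforcement learning agents often evaluate one policy from data collected by another. Linear TD learning converges on-policy (Tsitsiklis & Van Roy, 1997), but it can diverge off-policy (Baird, 1995). Many modifications address this, and it is natural to combine them.

One line of work studies the mismatch between the two policies. Sutton et al. (2009) added a gradient correction to obtain TDC. Kolter (2011) constrained the sampling distribution by a matrix inequality, and Sutton et al. (2016) reweighted it. Ghosh & Bellemare (2020) studied which features are stable. Overmars et al. (2025) gave a sufficient bound on the mismatch for reversible chains.

A second line subtracts a learned constant. Naik et al. (2024) proposed reward centering. Chen et al. (2024; 2025) centered the Bellman error, obtaining centered TD (CTD) and its gradient-corrected version, CTDC. They proved that CTD is stable on two-state problems and stated that CTDC converges off-policy. Sakha et al. (2026) and Kobeissi & Berthier (2026) analyzed related on-policy methods. Blaser et al. (2026) and Antrobius & Zhang (2026) gave convergence and divergence results for tabular differential TD.

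These works leave three questions. (1) On which problems is the combination stable for every choice of features? (2) Is it at least as stable as its parts? (3) How much mismatch does it tolerate?

**Our contributions** answer them.

1. We identify the matrix that governs CTDC and prove both convergence and divergence for the stochastic iterates (Theorem 4.1).
2. We give a necessary and sufficient condition for stability under all features (Theorem 5.1). It places CTDC below plain TD.
3. We determine exactly when this loss is strict (Theorem 5.2).
4. We compute the mismatch tolerance of CTDC, both over all chains and over chains that mix within the discount horizon (Theorem 6.1).

## 2. Background

### 2.1. Markov Decision Process

Consider a Markov decision process with $n\ge2$ states, bounded rewards and discount $\gamma\in(0,1)$. Let $P$ be the transition matrix of the target policy, and let $d>0$ be the state distribution of the behavior policy. Put
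$$\varepsilon=1-\gamma,\qquad T=I-\gamma P,\qquad D=\operatorname{diag}(d).$$
The matrix $T$ is invertible, and $T\mathbf 1=\varepsilon\mathbf 1$.

Expectations, inner products and norms of functions use $d$. A subscript $\pi$ means that they use the stationary distribution $d_\pi$ of $P$. We identify scalars with constant functions and write $\mathcal Cv=v-\mathbb E v$.

Values are approximated by $v=\Phi\theta$, where $\Phi$ has full column rank. Let $\Pi$ be the orthogonal projection onto its span. As in Chen et al. (2025), the samples $(\phi_k,r_k,\phi_k')$ are i.i.d., with the state drawn from $d$ and the transition drawn from the target policy. Define
$$A_0=\mathbb E[\phi(\phi-\gamma\phi')^\top],\quad A=\operatorname{Cov}(\phi,\phi-\gamma\phi'),\quad C=\mathbb E[\phi\phi^\top],\quad b=\operatorname{Cov}(\phi,r).$$
The TD fixpoint is $A_0^{-1}\mathbb E[r\phi]$, and the centered TD fixpoint is $A^{-1}b$.

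### 2.2. Centering and Gradient Correction

With $\delta_k=r_k+\gamma\theta_k^\top\phi_k'-\theta_k^\top\phi_k$, the CTDC updates are
$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\big[(\delta_k-\omega_k)\phi_k-\gamma\phi_k'(\phi_k^\top u_k)\big],\\
u_{k+1}&=u_k+\zeta_k(\delta_k-\omega_k-\phi_k^\top u_k)\phi_k,\\
\omega_{k+1}&=\omega_k+\beta_k(\delta_k-\omega_k).
\end{aligned}\tag{1}
$$
Holding $u$ at zero gives CTD, holding $\omega$ at zero gives TDC, and holding both at zero gives TD.

Each step-size sequence is deterministic, positive, square summable and not summable. We assume $\alpha_k=o(\zeta_k)$ and $\zeta_k=o(\beta_k)$.

## 3. Stability of Bellman Error Centering

### 3.1. Revisit Centered TDC

For fixed $\theta$, the fast variables have equilibria $\omega=\mathbb E\delta$ and $u=C^{-1}(b-A\theta)$. Since $\gamma\mathbb E[\phi'\phi^\top]=C-A_0^\top$, the mean direction of $\theta$ is then
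$$A_0^\top C^{-1}(b-A\theta).$$
The proof of Theorem 5.1 in Chen et al. (2025) uses $A^\top$ in place of $A_0^\top$ when it passes to the limiting differential equation. These matrices differ, because
$$A=A_0-\mathbb E[\phi]\,\mathbb E[\phi-\gamma\phi']^\top.$$

Each algorithm has mean direction $-K\theta$ plus a constant. We call $K$ its *key matrix*.

| Algorithm | $K$ | $\theta^\top K\theta$, where $v=\Phi\theta$ |
|---|---|---|
| TD | $A_0$ | $\langle v,Tv\rangle$ |
| CTD | $A$ | $\operatorname{Cov}(v,Tv)$ |
| TDC | $A_0^\top C^{-1}A_0$ | $\langle\Pi Tv,\Pi Tv\rangle$ |
| CTDC | $A_0^\top C^{-1}A$ | $\langle\Pi Tv,\Pi\mathcal CTv\rangle$ |

If the features span the constant function, then $\Pi$ commutes with $\mathcal C$ and the last form is nonnegative. In that case $A$ is singular, so it lies outside the original theorem.

### 3.2. On Stability for All Features

An algorithm is **safe** on $(P,d)$ if no choice of $\Phi$ gives $K$ an eigenvalue with negative real part. It is **strictly safe** if, for every $\Phi$, its quadratic form is positive whenever $v$ is nonconstant.

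The following reduction is in the spirit of Ostrowski & Schneider (1962).

**Lemma 3.1.** *An algorithm is safe if and only if $\theta^\top K\theta\ge0$ for all $\Phi$ and $\theta$.*

*Proof.* A nonnegative form excludes eigenvalues with negative real part. Conversely, suppose the form is negative at $v$. Replacing $\Phi$ by $\Phi S$, with $S$ invertible, replaces $K$ by $S^\top KS$. Make $v$ the first feature and shrink the others. The trace of $K$ becomes negative. ∎

### 3.3. A Repaired Algorithm

To recover the intended gradient, maintain one more scalar,
$$\chi_{k+1}=\chi_k+\beta_k(\phi_k^\top u_k-\chi_k),$$
and subtract $\alpha_k(\phi_k-\gamma\phi_k')\chi_k$ from the update of $\theta$. At equilibrium $\chi=\mathbb E[\phi]^\top u$, so the key matrix becomes $A^\top C^{-1}A$. This is positive definite whenever $A$ is nonsingular. Zhang et al. (2021) earlier obtained convergent gradient methods for the analogous average-reward objective.

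## 4. Proof of Convergence and Divergence

This section shows that the key matrix decides the behavior of the stochastic iterates.

**Theorem 4.1.** *Consider any of the five algorithms above.*

1. *If every eigenvalue of $K$ has positive real part, then $\theta_k$ converges almost surely to the corresponding fixpoint.*
2. *Suppose some eigenvalue has negative real part, and all step sizes are below a constant depending on the features. Then, for Lebesgue-almost every initialization, $\theta_k$ is almost surely unbounded.*

*Proof.* We treat CTDC first. In part 1, let $x=\theta-A^{-1}b$. In part 2, begin with zero rewards and let $x=\theta$. Put
$$\tilde u=u+C^{-1}Ax,\qquad \tilde\omega=\omega-\mathbb E[\delta\mid\theta],\qquad z=(x,\tilde u,\tilde\omega).$$
The conditional mean increment $\mu_k$ of $z$ has the three components
$$
\begin{gathered}
-\alpha_k\big[Kx+(C-A_0^\top)\tilde u+\tilde\omega\,\mathbb E\phi\big],\\
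-\zeta_k(C\tilde u+\tilde\omega\,\mathbb E\phi)+O(\alpha_k|z|),\qquad
-\beta_k\tilde\omega+O(\alpha_k|z|).
\end{gathered}
$$
The increment itself is $O(\beta_k(1+|z|))$. With zero rewards it is $O(\beta_k|z|)$.

For symmetric $H$, let $V_H=x^\top Hx+|\tilde u|^2+\tilde\omega^2$. Apart from $-\alpha_kx^\top(HK+K^\top H)x$, the terms of $\nabla V_H\cdot\mu_k$ are at most
$$-2\zeta_k\lambda_{\min}(C)|\tilde u|^2-2\beta_k\tilde\omega^2+O(\zeta_k|\tilde u||\tilde\omega|)+O\big(\alpha_k|z|(|\tilde u|+|\tilde\omega|)\big).$$
Young's inequality and the ordering of the step sizes give, for large $k$,
$$\nabla V_H\cdot\mu_k\le-\alpha_kx^\top(HK+K^\top H-I)x-\tfrac12\alpha_k|z|^2.\tag{2}$$

*Part 1.* Choose $H\succ0$ with $HK+K^\top H=I$. Then
$$\mathbb E[V_H(z_{k+1})\mid\mathcal F_k]\le(1+c\beta_k^2)V_H(z_k)+c\beta_k^2-\tfrac12\alpha_k|z_k|^2.$$
By Robbins & Siegmund (1971), this inequality and $\sum\beta_k^2<\infty$ imply that, almost surely, $V_H(z_k)$ converges and $\sum\alpha_k|z_k|^2<\infty$. Hence $z_k\to0$.

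*Part 2.* Choose $\nu>0$ so that $K+\nu I$ still has an eigenvalue with negative real part, and no two of its eigenvalues (possibly equal) sum to zero. Let $H$ be the symmetric solution of
$$H(K+\nu I)+(K+\nu I)^\top H=I.$$
Testing this equation on the unstable eigenvector shows that $H$ has a negative direction. On the nonempty cone $V_H<0$ we have $x^\top Hx<0$, so (2) gives $\nabla V_H\cdot\mu_k\le-\frac12\alpha_k|z|^2$. Applying (2) to the identity matrix also gives $\nabla|z|^2\cdot\mu_k\le c\alpha_k|z|^2$ for some $c>0$.

On this cone define $F=\log(-V_H)$ and $G=\log|z|^2-F$. Then
$$\nabla F\cdot\mu_k\ge\tfrac12\alpha_ke^G\ge\frac{\alpha_k}{2\|H\|},\qquad \nabla G\cdot\mu_k\le\alpha_k\big(c-\tfrac12e^G\big).$$
Fix $z^0$ in the cone and $\ell\ge\max\{G(z^0),\log 2c\}$. Start from $z^0$ at a large time $k_0$, and stop if $G$ exceeds $\ell+3$.

Before stopping, the gradients of $F$ and $G$ are $O(|z|^{-1})$ and their Hessians are $O(|z|^{-2})$. Each increment therefore equals its first-order drift plus an error. The error is a martingale difference of size $O(\beta_k)$ plus a term $O(\beta_k^2)$. By Doob's inequality, with probability tending to one as $k_0\to\infty$, these errors sum to at most $1$ in absolute value over every time interval.

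On that event $G\le\ell+2$ at all times, because single increments are at most $1$ and the drift is nonpositive above $\ell$. The process never stops, so $F\to\infty$ and $|x_k|\to\infty$.

For general rewards, the update is affine, and its linear part $M_k$ is the zero-reward update. Small step sizes make every $M_k$ invertible. The event that the $\theta$-rows of $M_k\cdots M_{k_0}$ are unbounded thus does not depend on $k_0$, so it has probability one. On this event, the initializations with bounded $\theta_k$ lie in a proper affine subspace. Fubini's theorem proves part 2.

For TD, CTD and TDC, delete the absent variables, using the uncentered matrix and fixpoint when $\omega$ is absent. For the repaired algorithm, add $\tilde\chi=\chi-\mathbb E[\phi]^\top u$ to $z$ and $\tilde\chi^2$ to $V_H$. Its mean increment is $-\beta_k\tilde\chi+O(\zeta_k(|\tilde u|+|\tilde\omega|))$, so (2) still holds. ∎

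In particular, a strictly safe algorithm converges for all features that do not span the constant function.

## 5. Proof of the Safety Criterion

This section removes the quantifier over features. Define
$$R(v)=\min_{c,\sigma\in\mathbb R}\|v-c-\sigma Tv\|^2,$$
the residual variance after regressing $v$ on $Tv$.

**Theorem 5.1.** *CTDC is safe on $(P,d)$ if and only if*
$$\langle v,Tv\rangle\ \ge\ \frac{1-\gamma}{4}\,R(v)\qquad\text{for all }v.\tag{3}$$
*If (3) is strict for all nonconstant $v$, then CTDC is strictly safe. If (3) fails, at most two features suffice for instability. Moreover,*
$$\text{CTDC safe}\ \Longrightarrow\ \text{TD safe}\ \Longrightarrow\ \text{CTD safe},$$
*while TDC is always safe. On-policy, CTDC is strictly safe.*

*Proof.* Constant $v$ satisfy (3) and make the CTDC form zero. Otherwise write $v=a+f$, with $\mathbb Ef=0$ and $f\ne0$. Define
$$y=\mathcal CTf,\qquad N=\|y\|^2>0,\qquad p=\langle f,y\rangle,\qquad g=\mathbb E[Tf].$$
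Then $Tv=y+g+\varepsilon a$. Let $f_\perp$ be the component of $f$ orthogonal to $y$, and put $h=g-\varepsilon f_\perp$. We have
$$R(v)=\|f_\perp\|^2,\qquad h\perp y,\qquad \|h\|^2=g^2+\varepsilon^2R(v).$$
The minimum over $a$ of $\langle v,Tv\rangle=p+ag+\varepsilon a^2$ is $p-g^2/(4\varepsilon)$. Hence (3) holds for every $a$ if and only if
$$4\varepsilon p\ge\|h\|^2.\tag{4}$$
The same equivalence holds with strict inequalities.

Take any feature space containing $v$, and write $\Pi y=ty+\xi$ with $\xi\perp y$. The residual $y-\Pi y$ is orthogonal to both $\Pi y$ and $v$. These two conditions read
$$\|\xi\|^2=t(1-t)N,\qquad \langle\xi,v\rangle=(1-t)p.\tag{5}$$
In particular, $0\le t\le1$. The CTDC form is
$$Q=\langle Tv,\Pi y\rangle=tN+(g+\varepsilon a)\mathbb E\xi.$$
By (5), $a\,\mathbb E\xi=(1-t)p-\langle\xi,f_\perp\rangle$. Therefore
$$Q=tN+(1-t)\varepsilon p+\langle h,\xi\rangle.\tag{6}$$

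*Sufficiency.* Under (4),
$$|\langle h,\xi\rangle|\le2\sqrt{tN\cdot(1-t)\varepsilon p}\le tN+(1-t)\varepsilon p,$$
so $Q\ge0$. If (4) is strict, the first inequality is strict for $0<t<1$. At the endpoints, $Q$ equals $\varepsilon p>0$ or $N>0$.

*Necessity.* Suppose (4) fails for $f$. Then there are $\tau>0$ and a unit vector $e\perp y$ such that
$$\tau^2+\varepsilon p<\tau\langle h,e\rangle.$$
If $h\neq0$, take $e=h/\|h\|$ and $\tau=\|h\|/2$. If $h=0$, then $p<0$, so take $e=\mathbf 1$ and $\tau$ small. Since $\mathbf 1\perp y$, a small perturbation of $e$ also ensures $\mathbb Ee\ne0$.

Set $t=\tau^2/(N+\tau^2)$ and $\xi=-(1-t)\tau e$. The first equation of (5) holds. Because $\mathbb E\xi\ne0$, we can choose $a$ so that the second holds for $v=a+f$.

Let the features span $v$ and $ty+\xi$. By (5), the projection of $y$ onto this space is exactly $ty+\xi$. Equation (6) gives
$$Q=(1-t)\big(\tau^2+\varepsilon p-\tau\langle h,e\rangle\big)<0,$$
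and the proof of Lemma 3.1 gives an unstable basis of this space.

*Consequences.* Condition (3) implies $\langle v,Tv\rangle\ge0$, which is safety of TD. Applying that inequality to $\mathcal Cv$ gives safety of CTD. The TDC form is a square. Finally, on-policy we have $\|Pv\|\le\|v\|$, so $\langle v,Tv\rangle\ge\varepsilon\|v\|^2>\varepsilon R(v)/4$ for $v\ne0$. ∎

We next determine when the first implication is strict. The exceptional chains turn out to be those on which CTD is always safe. This also gives the full extent of the two-state lemma of Chen et al. (2025).

**Theorem 5.2.** *For irreducible $P$, the following are equivalent.*

- *(a) $P=\lambda I+(1-\lambda)\mathbf 1d_\pi^\top$ for some real $\lambda$.*
- *(b) CTD is safe for every $d$.*
- *(c) CTDC is safe for every $d$ for which TD is safe.*

*If they fail, there is a nonempty open set of distributions on which TD, CTD and TDC are strictly safe but CTDC is unsafe.*

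*Proof.* Under (a), $Tv$ equals $(1-\gamma\lambda)v$ plus a constant, and $|\lambda|\le1$. Hence $\operatorname{Cov}(v,Tv)\ge0$ and $R(v)=0$, which give (b) and (c).

Assume (b), and let $d$ tend to the uniform distribution on $\{i,j\}$. Then $(v_i-v_j)\big((Tv)_i-(Tv)_j\big)\ge0$ for all $v$. The two linear forms must be proportional, so $e_i-e_j$ is a left eigenvector of $P$. The identity $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ forces all these eigenvalues to equal one number $\lambda$. Thus $P-\lambda I$ has identical rows, which gives (a).

It remains to prove the last assertion when (a) fails. Then $n\ge3$, and every real eigenspace of $P$ with eigenvalue $\lambda\ne1$ has dimension at most $n-2$.

Let $\mathcal S$ be the compact convex set of probability vectors with $DT+T^\top D\succeq0$. The matrix is positive definite at $d_\pi$. Every point of $\mathcal S$ is strictly positive. Otherwise irreducibility gives $i,j$ with $d_i>0=d_j$ and $P_{ij}>0$, so the matrix has a zero diagonal entry in a nonzero row. Thus $\partial\mathcal S$ has dimension $n-2$, and the matrix is singular on it.

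Suppose CTDC is safe at $d\in\partial\mathcal S$, and let $v\neq0$ be a null vector. Then $v$ is nonconstant, and (3) forces $R(v)=0$. It follows that $v=a+f$, with $\mathbb E_\pi f=0$ and $Pf=\lambda f$ for some $\lambda\in[-1,1)$. With $\Lambda=1-\gamma\lambda>\varepsilon$, the null equation becomes
$$Dv=a\,Md,\qquad M=(\Lambda-\varepsilon)(T^\top+\Lambda I)^{-1}.$$
The Neumann series shows that $M$ has positive entries. Since $a\ne0$, we may normalize $a=1$. Then $v>0$, and $d$ is the Perron vector of $\operatorname{diag}(1+f)^{-1}M$, with Perron root $1$.

This root is analytic in $f$ on the convex open subset $\{f>-1\}$ of the eigenspace. At $f=0$ it equals $(\Lambda-\varepsilon)/(\Lambda+\varepsilon)\ne1$. The admissible $f$ therefore form a semialgebraic set of dimension at most $n-3$. Each determines $d$, and semialgebraic maps do not increase dimension (Bochnak et al., 1998). There are finitely many $\lambda$, so these distributions cannot cover $\partial\mathcal S$.

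Choose a boundary point where CTDC is unsafe. The same features remain unstable nearby. Moving slightly toward $d_\pi$ makes $DT+T^\top D$ positive definite, which makes the other three algorithms strictly safe. Both properties are open. ∎

## 6. Proof of the Mismatch Thresholds

This section measures how far off-policy each algorithm can go. For irreducible $P$, define the mismatch by
$$\kappa=\frac{\max_s d(s)/d_\pi(s)}{\min_s d(s)/d_\pi(s)},\qquad \Delta=\frac{\kappa-1}{2\sqrt\kappa}.$$
For $0<\rho\le1$, say that $P$ has *correlation at most $\rho$* if $\operatorname{Var}_\pi(Pv)\le\rho^2\operatorname{Var}_\pi(v)$ for all $v$. Every chain satisfies this with $\rho=1$.

The *tolerance* of an algorithm is the supremum of the numbers $\Delta_0$ such that it is safe whenever the correlation is at most $\rho$ and $\Delta\le\Delta_0$.

**Theorem 6.1.** *The tolerances satisfy*
$$\Delta_{\rm CTD}=\frac{\sqrt{1-\gamma^2\rho^2}}{\gamma\rho},\qquad
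\Delta_{\rm TD}=\frac{2\sqrt{(1-\gamma)(1+\gamma\rho)}}{\gamma(1+\rho)},$$
$$\Delta_{\rm CTDC}=\begin{cases}\Delta_{\rm TD},&\rho\le\gamma,\\[4pt]
\dfrac{4+5\gamma}{3\sqrt3\,(1+\gamma)}\,\Delta_{\rm TD},&\rho=1.\end{cases}$$
*Below these values the respective algorithms are strictly safe.*

*Proof.* **A disk inequality.** We use the argument behind Wielandt's angle inequality (Horn & Johnson, 2013). Consider two inner products for which the ratio $\|x\|_*^2/\|x\|^2$ varies by a factor of at most $\kappa$. Suppose $\|v\|=1$ and $\|v-y\|_*\le q\|v\|_*$. With $p=\langle v,y\rangle$ and $s=\|y-pv\|$, we claim that
$$(1-p)^2+s^2\le q^2+2q\Delta s.\tag{7}$$

Rescale the ratio into $[1-t,1+t]$, where $t=(\kappa-1)/(\kappa+1)$. Then $|\langle x,x'\rangle_*-\langle x,x'\rangle|\le t\|x\|\|x'\|$. The vectors $x_\pm=qv\pm(v-y)$ satisfy $\langle x_+,x_-\rangle_*\ge0$, so $\langle x_+,x_-\rangle\ge-t\|x_+\|\|x_-\|$. They span a parallelogram of area $2qs$, and $\Delta=t/\sqrt{1-t^2}$. Hence $\langle x_+,x_-\rangle\ge-2q\Delta s$, which is (7).

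The boundary of this disk is attained on four states. Let $S$ swap states $1,2$ and states $3,4$. For $\rho<1$, take
$$P=\rho S+\tfrac{1-\rho}{4}\mathbf 1\mathbf 1^\top,\qquad d\propto(\kappa,1,\kappa,1),\qquad v\propto(x_1,x_2,-x_1,-x_2),$$
where $x_1=\sin\varphi/\sqrt\kappa$ and $x_2=\cos\varphi$. Both $v$ and $y=Tv$ have mean zero. With $q=\gamma\rho$, direct calculation gives
$$p=1-q\sqrt{1+\Delta^2}\,\sin2\varphi,\qquad s=q\,\big|\Delta+\sqrt{1+\Delta^2}\,\cos2\varphi\big|.\tag{8}$$
This covers every point of equality in (7) with $s\ge0$.

**CTD.** Variance is a minimum of second moments over constant shifts, so $\operatorname{Var}_\pi/\operatorname{Var}$ varies by a factor of at most $\kappa$. Apply (7) to functions modulo constants, with $y=Tv$ and $q=\gamma\rho$. It gives
$$\frac{\operatorname{Cov}(v,Tv)}{\operatorname{Var}(v)}\ge1-q\sqrt{1+\Delta^2}.$$
This is positive for $\Delta<\Delta_{\rm CTD}$, and (8) attains it. For $\rho=1$, use (8) with correlation tending to one.

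**CTDC with $\rho=1$.** Apply (7) to the two $L^2$ inner products, with $y=Tv$ and $q=\gamma$. Since $R(v)\le s^2/(p^2+s^2)$, strict inequality in (3) can fail only if
$$4p(p^2+s^2)\le\varepsilon s^2.\tag{9}$$
Together, (7) and (9) force $s>0$. Increase $p$ until (9) is an equality. Then $0<p<\varepsilon/4$, so (7) still holds. Writing $s=mp$, we get $p=\varepsilon m^2/(4(1+m^2))$, and (7) becomes
$$2\gamma\Delta\ \ge\ \frac{\varepsilon m}{4}+\frac{2+4\gamma}{m}+\frac{4(1+\gamma)}{m^3}.$$
The right side is convex for $m>0$ and is minimized at $m^2=12(1+\gamma)/\varepsilon$. Its value there is $(16+20\gamma)/(3m)$, which is $2\gamma$ times the claimed tolerance. This proves strict safety below that tolerance.

Above it, the minimizing point lies strictly inside the disk, also for some $q<\gamma$. Decrease $p$ until the point reaches the boundary. Now (9) is strict, and (8) realizes the point. In that example $R(v)=s^2/(p^2+s^2)$, so (3) fails.

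**TD, and CTDC with $\rho\le\gamma$.** Put
$$\Lambda=1+\gamma\rho,\qquad \Gamma=\Lambda-\varepsilon=\gamma(1+\rho),\qquad w_\pm=(\sqrt\Lambda\pm\sqrt\varepsilon)^2.$$
The condition $\Delta<\Delta_{\rm TD}$ is equivalent to $\kappa<w_+/w_-$. Under it, some multiple $w$ of $d/d_\pi$ takes values in $[w_-+\eta,\,w_+]$, with $\eta>0$.

Write $v=a+f$ with $\mathbb E_\pi f=0$, and let $j=Pf+\rho f$. Then
$$Tv=\varepsilon a+\Lambda f-\gamma j,\qquad \mathbb E_\pi j=0,\qquad \mathbb E_\pi j^2\le2\rho\,\mathbb E_\pi[fj].$$
With $X_\pm=(\sqrt\varepsilon\pm\sqrt\Lambda)(\sqrt\varepsilon\,a\pm\sqrt\Lambda f)$, expansion gives the pointwise identities
$$w_\pm\,v\,Tv=(X_\pm-\gamma j)^2+\Gamma^2af+\gamma\Gamma(f-a)j-\gamma^2j^2.$$
Drop the squares. The resulting lower bound holds for every multiplier in $[w_-,w_+]$, and in particular for $w-\eta$. Taking expectations,
$$\mathbb E_\pi[w\,v\,Tv]\ \ge\ \eta\varepsilon\,\mathbb E_\pi v^2+\gamma^2\,\frac{1-\rho}{2\rho}\,\mathbb E_\pi j^2.\tag{10}$$
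Thus TD is strictly safe.

Next, $v-Tv/\Lambda$ equals $\gamma j/\Lambda$ plus a constant, so
$$(\mathbb E_\pi w)\,R(v)\le\frac{\gamma^2w_+}{\Lambda^2}\,\mathbb E_\pi j^2.$$
If $\rho\le\gamma$, then $1-\rho\ge\varepsilon$ and $\rho w_+\le2\gamma(\Lambda+\varepsilon)\le2\Lambda^2$. Hence $(1-\rho)/(2\rho)\ge\varepsilon w_+/(4\Lambda^2)$. The left side of (10) is $(\mathbb E_\pi w)\langle v,Tv\rangle$, so (3) holds strictly.

For sharpness, take two states that switch with probability $(1+\rho)/2$, and let $v=\sqrt\Lambda+\sqrt\varepsilon\,(1,-1)$. The pointwise product $v\,Tv$ is $\sqrt{\varepsilon\Lambda}\,(w_+,-w_-)$. Its mean under $d\propto(1,\kappa)$ is negative when $\kappa>w_+/w_-$. Then TD is unsafe, and by Theorem 5.1 so is CTDC. ∎

For fixed $\rho<1$, the tolerance of CTD stays positive as $\gamma\to1$, while that of CTDC vanishes like $\sqrt{1-\gamma}$. At $\gamma=0.99$ and $\rho=1/2$, CTD tolerates $\kappa\approx14.3$, whereas TD and CTDC tolerate $\kappa\approx1.39$.

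## 7. Case Studies

We illustrate the theorems with exact calculations.

**The 2-state counterexample.** Chen et al. (2025) test CTDC with $\Phi=(1,2)^\top$, uniform $d$, $\gamma=0.9$, and a target policy that always moves to the second state. Here
$$A_0=-\tfrac15,\qquad A=\tfrac14,\qquad C=\tfrac52,\qquad K=-\tfrac1{50}.$$
All assumptions of their convergence theorem hold, yet the iterates diverge by Theorem 4.1.

Constant step sizes do not help. The joint mean update is $I-\operatorname{diag}(\alpha,\zeta,\beta)J$, and a Schur complement gives $\det J=\det C\,\det K<0$. It therefore has a real eigenvalue above one for all positive step sizes. These statements concern the published recursions (1). We have not examined the code behind the reported learning curves.

**The 7-state counterexample.** Baird's target chain has identical rows, so $\operatorname{Cov}(v,Tv)=\operatorname{Var}(v)$. CTD is therefore safe for every $d$. This accounts for the stability that Chen et al. observed there without proof.

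**A problem on which only CTDC diverges.** Take $\gamma=1/2$, the swap $P=S$ of Section 6, and $d=(13,1,13,1)/28$. Use the two features $(4,10,0,-6)$ and $(3,2,3,4)$. Then
$$A_0=\frac1{14}\begin{pmatrix}32&47\\35&64\end{pmatrix},\qquad
A=\frac1{14}\begin{pmatrix}4&5\\-7&1\end{pmatrix},\qquad
C=\frac1{14}\begin{pmatrix}172&76\\76&127\end{pmatrix}.$$
Both $A_0$ and $A$ have positive definite symmetric parts, so TD, CTD and TDC converge. But
$$\operatorname{tr}(A_0^\top C^{-1}A)=-\frac{503}{17304}<0,$$
so CTDC diverges. These inequalities persist under a small perturbation that makes $P$ irreducible.

## 8. Conclusion and Future Work

Centering and gradient correction each enlarge the set of problems on which TD is stable for all features. Combined as in CTDC, they shrink it, by the amount given in (3). CTDC remains convergent on-policy, and one additional scalar repairs it off-policy.

The following questions remain open:

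(1) the exact tolerance of CTDC for $\gamma<\rho<1$, which our results place between its value at $\rho=1$ and the tolerance of TD;

(2) the analogue of (3) when the three step sizes have fixed ratios;

(3) the analogue of (3) with eligibility traces.

## 9. Impact Statement

This work is theoretical. It identifies a failure mode of a policy evaluation algorithm and gives a way to avoid it.
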